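# ON INTEGER-VALUED MULTIFLOWS IN NETWORKS WITH SPARE CAPACITY IN EVERY CUT

Claude

*Autonomous unpublished manuscript*

We show that, in an undirected network, connectivity of the unused capacity can replace both the evenness of the capacities and the restrictions on the flow scheme in integrality theorems. If $h$ commodities with integer supplies can be routed fractionally, within integer capacities, so that at least $Ch^{5/2}$ units of every cut stay unused, then they can be routed integrally. Here $C$ is an absolute constant. Hence for every fixed scheme the maximal integer-valued multiflow in a $\kappa$-edge-connected network is within a factor $1-O(1/\kappa)$ of the fractional one. This order is exact unless the scheme, apart from isolated vertices, is complete bipartite. The positive results rest on the strong thin tree theorem, which is at present available as a preprint.

**1.** Let $G=(V,E)$ be a finite undirected graph with capacities $c\colon E\to\mathbf Z_+$. Let $H=(T,U)$, where $T\subseteq V$ and $U\ne\emptyset$, be a graph called the *flow scheme*. A *multiflow* $f$ gives nonnegative weights to chains (simple paths) of $G$ whose ends are adjacent in $H$. It is *admissible* if the total weight $\zeta^f(e)$ of the chains through each edge $e$ is at most $c(e)$. Its *value* is the sum of all the weights. We write $v(c)$ for the largest value of an admissible multiflow, and $\nu(c)$ for the largest value of an admissible integer-valued one.

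Let $\partial X$ be the set of edges with exactly one end in $X$. A function $r\colon E\to\mathbf R_+$ is called *$\lambda$-connected* if $r(\partial X)\ge\lambda$ whenever $\emptyset\ne X\subsetneq V$. A vertex $a\in V-T$ is *odd* if $c(\partial\{a\})$ is odd, and $c$ is *intrinsically even* if there are no odd vertices. The set $\mathcal A$ of anticliques (maximal independent sets) of $H$ is *bipartite* if it is the union of two families, each consisting of pairwise disjoint sets.

For bipartite $\mathcal A$, Karzanov [1] proved the following two statements, which extend the one-commodity and two-commodity theorems of [2] and [3].

(K1) For any nonnegative real capacities, $v(c)=\min\frac12\sum_{A\in\mathcal A}c(\partial X_A)$. The minimum is over families of disjoint sets $X_A\subseteq V$ that cover $T$ and satisfy $X_A\cap T\subseteq A$.

(K2) If $c$ is intrinsically even, then $\nu(c)=v(c)$.

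Neither hypothesis can simply be dropped. Without evenness, finding $\nu$ is NP-hard already for two commodities [4]. If $H$ consists of three disjoint edges, no fixed denominator suffices for optimal solutions; the schemes with bounded denominators are determined in [5] and [6]. We ask whether high edge-connectivity can take the place of the two hypotheses.

The case of large individual capacities is well understood. If there are $h$ commodities with integer supplies and every *edge* has $h-1$ spare units, each commodity can be rounded separately. Capacities of logarithmic size permit randomized rounding [7]. Neither method applies to unit capacities. There, edge-connectivity $p+2$ suffices to join $p$ prescribed pairs by edge-disjoint chains [8], and edge-connectivity $\Omega(\log^5|V|)$ gives a polylogarithmic approximation for arbitrary pairs [9]. Constant connectivity is known to replace evenness in problems on nearly balanced orientations [10]. We know of no earlier bound on $\nu/v$ that tends to 1 with the connectivity, independently of $|V|$ and $v$, even for two commodities.

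We use the following result of [11].

THIN TREE THEOREM. *There is a constant $\gamma$ such that every $k$-edge-connected loopless multigraph, $k\ge1$, has a spanning tree $R$ with $|R\cap\partial X|\le(\gamma/k)|\partial X|$ for all $X$.*

We take $\gamma$ to be a positive integer and put
$$K(h)=\lceil 24\gamma^2h^{5/2}\rceil .$$
Theorems 1–3 below depend on this result. If the published bound of [12] is used instead, they hold with $\gamma=(\log\log|V|)^{O(1)}$.

Fix an orientation of $E$. A *flow* is any function $x\colon E\to\mathbf R$, and $x[X]$ denotes the net amount leaving $X$. Two flows are *equivalent* if these amounts agree for all $X$, that is, if the flows have the same supply at every vertex.

THEOREM 1. *Let $x^1,\dots,x^h$ be flows for which the spare capacity $r=c-\sum_i|x^i|$ is nonnegative and $K(h)$-connected. Then there are functions $c_1,\dots,c_h\colon E\to\mathbf Z_+$ with $\sum_ic_i\le c$ such that each $x^i$ is equivalent to a flow bounded in absolute value by $c_i$. If the supplies are integers, these flows can be chosen integer-valued.*

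THEOREM 2. *Let $c$ be $\kappa$-connected, $\kappa\ge2$.*

a) *If the edges of $H$ can be covered by $h$ complete bipartite subgraphs (for example, if $h=|T|-1$), then $\nu(c)\ge(1-K(h)/\kappa)\,v(c)$.*

b) *If each vertex of $H$ lies in at most $k$ anticliques, then*
$$\nu(c)\ge\bigl(1-O(32^k(\ln\kappa)^{5/2}/\kappa)\bigr)v(c),$$
*with an absolute implied constant, whatever the size of $H$.*

c) *If $\mathcal A$ is bipartite, then $\nu(c)\ge(1-\gamma/\kappa)\,v(c)$.*

For bipartite $\mathcal A$, evenness and connectivity can be combined. The next statement is a short consequence of [1] and [11]. When all parts are single vertices it is (K2).

THEOREM 3. *Let $\mathcal A$ be bipartite, let $f$ be admissible, and let $V_1,\dots,V_p$ be a partition of $V$. Suppose that $c-\zeta^f$ is $\gamma$-connected on each induced subgraph $G[V_j]$, and that $c(\partial V_j)$ is even whenever $V_j\cap T=\emptyset$. Then $\nu(c)$ is at least the value of $f$.*

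The last two theorems show the limits of these results. They do not use thin trees.

THEOREM 4. a) *Suppose that $H$, with its isolated vertices deleted, is not complete bipartite. Then for every integer $\kappa\ge1$ there is a $\kappa$-connected network with $v\le(|U|+6)\kappa$ and $\nu\le v-\frac12$.*

b) *If $H$ consists of $q$ disjoint triangles and $\kappa=3qp$ with $p$ odd, then there is a $\kappa$-connected network with $\nu\le(1-q/(2\kappa))\,v$.*

For the schemes excluded in a) we always have $\nu=v$, by [2]. For every other fixed scheme the worst value of $1-\nu/v$ in $\kappa$-connected networks is therefore $\Theta(1/\kappa)$. Part b) with $p=1$ shows that no amount of connectivity makes $\nu/v$ tend to 1 for all schemes at once.

Finally, spare capacity between the odd vertices alone is not enough in Theorem 3.

THEOREM 5. *Let $H$ consist of two disjoint edges, and fix a positive integer $\lambda$. It is NP-complete to decide whether $\nu(c)=v(c)$, even if there are exactly two odd vertices and some optimal multiflow leaves room for a flow of value $\lambda$ between them.*

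**2. Proof of Theorem 1.** We set aside $O(h^2)$ spanning trees and move all flow off them. Each remaining edge is then given to at most one commodity, and the trees absorb the resulting errors.

We use the supply–demand theorem [2] in the following form. A flow $x$ is equivalent to a flow bounded by $d\colon E\to\mathbf R_+$ if and only if $|x[X]|\le d(\partial X)$ for all $X$. The new flow can be taken integer-valued if $d$ and the supplies are integer-valued.

Replace each edge $e$ by $c(e)$ parallel edges of capacity 1, and divide the flows equally among them. Now $0\le r\le1$, and $r$ is still $K$-connected, where $K=K(h)$. It suffices to find disjoint sets $E_1,\dots,E_h\subseteq E$ such that
$$(*)\qquad |x^i[X]|\le|E_i\cap\partial X|\quad\text{for all } i \text{ and } X .$$

1) *If $d\colon E\to\mathbf R_+$ is $\lambda$-connected and $\lambda>0$, then there is a spanning tree $R$, consisting of edges with $d>0$, such that $|R\cap\partial X|\le(\gamma/\lambda)\,d(\partial X)$ for all $X$.*

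Take $\lceil Md(e)\rceil$ copies of each edge $e$. The thin tree theorem gives a tree with $|R\cap\partial X|\le\gamma(Md(\partial X)+|E|)/(M\lambda)$. As $M\to\infty$, some tree of $G$ occurs infinitely often, and it has the required property.

Put
$$m=2\gamma h(2h+1),\qquad \alpha=4\gamma m/K .$$
Since $2h+1\le3h$, we have $\alpha\le h^{-1/2}\le1$.

2) *There are $m$ edge-disjoint spanning trees whose union $F$ satisfies $|F\cap\partial X|\le\alpha\,r(\partial X-F)$ for all $X$.*

Suppose that $j\le m$ trees have been chosen, and that their union $F_j$ satisfies $|F_j\cap\partial X|\le(2\gamma j/K)\,r(\partial X)$ for all $X$. The coefficient is at most $\alpha/2\le\frac12$. Since $r\le1$, it follows that
$$r(\partial X-F_j)\ge\tfrac12r(\partial X).$$
Thus $r$ is $K/2$-connected on $E-F_j$. If $j<m$, then 1) gives a further tree in $E-F_j$ with at most $(2\gamma/K)\,r(\partial X)$ edges in each cut, and the induction continues. For $j=m$ we get $|F\cap\partial X|\le\frac\alpha2r(\partial X)\le\alpha\,r(\partial X-F)$.

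3) *There are flows $y^i$, equivalent to $x^i$ and zero on $F$, such that $\sum_i|y^i|\le1$.*

We extend the sum-and-difference substitution used for two commodities [13]. Take the first $h$ columns of a Hadamard matrix of order $N$, where $N$ is a power of 2 and $h\le N<2h$. For each of the $N$ rows $\sigma$, let $w_\sigma$ equal $\sum_i\sigma_ix^i$ on $F$ and zero elsewhere. Then $|w_\sigma|\le1$, so
$$|w_\sigma[X]|\le|F\cap\partial X|\le\alpha\,r(\partial X-F).$$
Hence $w_\sigma$ is equivalent to a flow $z_\sigma$ that vanishes on $F$ and satisfies $|z_\sigma|\le\alpha r$.

Put $z^i=N^{-1}\sum_\sigma\sigma_iz_\sigma$. The columns are orthogonal, so $z^i$ is equivalent to the restriction of $x^i$ to $F$. By Bessel's inequality, on each edge
$$\sum_i(z^i)^2\le N^{-1}\sum_\sigma z_\sigma^2\le\alpha^2r^2 .$$
Consequently $\sum_i|z^i|\le\sqrt h\,\alpha r\le r$. We can now take $y^i=x^i+z^i$ on $E-F$ and $y^i=0$ on $F$.

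4) *Let $R$ be a spanning tree and let $P\subseteq E-R$. There is a flow $\varepsilon$, equal to $\pm1$ on $P$ and zero elsewhere, such that $|\varepsilon[X]|\le|R\cap\partial X|$ for all $X$.*

Choose $J\subseteq R$ with the same vertices of odd degree as $P$. Orient $P\cup J$ as a circulation, and let $\varepsilon$ be the part of this circulation on $P$. Then $|\varepsilon[X]|\le|J\cap\partial X|$, which proves 4).

Let $Q\subset\mathbf Z^h$ consist of zero, the unit vectors and their negatives. There are $h(2h+1)$ unordered pairs of distinct elements of $Q$. Order each pair arbitrarily and write it as $\pi=(q,q')$. Divide the trees of 2) into groups of $2\gamma$, one group for each $\pi$.

The union $W_\pi$ of a group is $2\gamma$-edge-connected. By a second application of the thin tree theorem, it has a spanning tree $R_\pi$ containing at most half of each of its cuts. Thus $R'_\pi=W_\pi-R_\pi$ satisfies
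$$|R'_\pi\cap\partial X|\ge|R_\pi\cap\partial X|\quad\text{for all } X .$$
We need both sets, because passing an edge from one commodity to another creates the same error in two commodities.

For $e\in E-F$ write $(y^1(e),\dots,y^h(e))=\sum_{q\in Q}p_e(q)\,q$. Here the weight $|y^i(e)|$ is placed on the $i$th unit vector taken with the sign of $y^i(e)$, and the remaining weight, up to a total of 1, is placed on zero. Fix an integer $L$. Round the weights of the nonzero vectors down to multiples of $2^{-L}$, and add the difference to $p_e(0)$. This changes each $y^i[X]$ by at most $\eta=2^{-L}|E|$.

We now remove the binary digits one at a time, as in [14] and [15]. At stage $t=L,L-1,\dots,1$, all weights are multiples of $2^{-t}$. For each $e$, the number of $q$ for which $2^tp_e(q)$ is odd is even, and we split these $q$ into pairs. Let $P_\pi$ be the set of edges at which the pair $\pi=(q,q')$ was formed. Apply 4) to $P_\pi$ and $R_\pi$. For $e\in P_\pi$, add $2^{-t}\varepsilon(e)$ to $p_e(q)$ and subtract it from $p_e(q')$.

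The weights remain nonnegative, still sum to 1, and become multiples of $2^{-t+1}$. During this stage the amount of the $i$th commodity leaving $X$ changes by at most
$$2^{-t}\sum_{\pi=(q,q')}|q_i-q'_i|\,|R_\pi\cap\partial X| .$$

After the last stage each $p_e$ is concentrated on one vector $q(e)$. Let $E_i$ consist of

a) the edges $e\in E-F$ with $q(e)_i\ne0$,

b) the sets $R_{(q,q')}$ with $q_i\ne0$, and

c) the sets $R'_{(q,q')}$ with $q'_i\ne0$.

The sets $E_i$ are disjoint, since a vector of $Q$ has at most one nonzero coordinate. Summing over the stages and using $\sum_t2^{-t}<1$, we obtain
$$|x^i[X]|\le\eta+|(E_i-F)\cap\partial X|+\sum_{\pi=(q,q')}\bigl(|q_i|\,|R_\pi\cap\partial X|+|q'_i|\,|R'_\pi\cap\partial X|\bigr).$$
The right side equals $\eta+|E_i\cap\partial X|$. Choose $L$ so that $\eta$ is smaller than 1 and smaller than every nonzero fractional part of the numbers $|x^i[X]|$. Since $|E_i\cap\partial X|$ is an integer, $(*)$ follows. Theorem 1 is proved.

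**3. Maximal multiflows.** *Proof of Theorem 3.* Let $r=c-\zeta^f$. Apply 1) in each $G[V_j]$ that has more than one vertex. The union $R$ of the resulting trees satisfies $|R\cap\partial X|\le r(\partial X)$ for all $X$, and its edges have capacity at least 1.

If $V_j\cap T=\emptyset$, then $V_j$ contains an even number of odd vertices. In any other part we can make the number even by adjoining a vertex of $T$ if necessary. Hence there is a set $J\subseteq R$ whose vertices of odd degree outside $T$ are exactly the odd vertices. Decrease $c$ by 1 on $J$. The resulting function $c'$ is nonnegative and intrinsically even, and $c'(\partial X)\ge\zeta^f(\partial X)$ for all $X$. By (K2) and (K1),
$$\nu(c)\ge\nu(c')=v(c')\ge v(\zeta^f),$$
and $v(\zeta^f)$ is at least the value of $f$.

*Proof of Theorem 2.* Each bound is trivial if its coefficient is not positive. For c), apply Theorem 3 with the single part $V$ to an optimal multiflow multiplied by $1-\gamma/\kappa$.

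For a) and b), suppose that $K(h)<\kappa$. Let $f$ be an admissible multiflow of value $w$ whose pairs of ends are covered by $h$ complete bipartite subgraphs of $H$, with sides $S_i$ and $T_i$. Assign each chain to one subgraph that covers its ends, and direct it from $S_i$ to $T_i$. Multiply all weights by $1-K(h)/\kappa$. Let $x^i$ be the sum of the chains assigned to $i$, and let $w_i$ be their total weight.

The spare capacity is at least $(K(h)/\kappa)c$, so it is $K(h)$-connected. Theorem 1 gives integer functions $c_i$ such that $c_i(\partial X)\ge x^i[X]=w_i$ whenever $S_i\subseteq X\subseteq V-T_i$. By [2], the network $(G,c_i)$ carries an integer-valued flow from $S_i$ to $T_i$ of value at least $w_i$. The ends of its chains are adjacent in $H$. Therefore
$$\nu(c)\ge(1-K(h)/\kappa)\,w .$$
For optimal $f$ this is a).

For b), color each anticlique red or blue, independently and with equal probabilities. Let $S$ be the set of vertices of $H$ all of whose anticliques are red, and let $S'$ be the corresponding set for blue. Nonadjacent vertices lie in a common anticlique, so $S$ and $S'$ are the sides of a complete bipartite subgraph. Adjacent vertices lie in no common anticlique, so this subgraph contains any given edge with probability at least $4^{-k}$.

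Take $h=\lceil4^k\ln\kappa\rceil$ independent colorings. A given edge is then left uncovered with probability at most $1/\kappa$. For some choice of the colorings, the chains of an optimal multiflow whose pairs of ends are covered have total weight $w\ge(1-1/\kappa)v(c)$. Thus $\nu(c)\ge(1-(K(h)+1)/\kappa)\,v(c)$, which is b).

**4. The algorithm.** By the preprint [16], thin trees can be constructed in polynomial time, even when the edge multiplicities are given in binary. Take $\gamma$ large enough for that construction. Then for rational flows the functions $c_i$ of Theorem 1 can be found in polynomial time, as follows.

First remove from each $x^i(e)$ its integer part (rounded toward zero), and set aside the corresponding capacity for $c_i$. The spare capacities do not change, and every load is now less than $h$. Lower each remaining capacity that exceeds $h+K(h)$ to that number. The spare capacity is still $K(h)$-connected, and the multigraph of §2 has at most $(h+K(h))|E|$ edges.

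Assertion 2) and the choice of the $R_\pi$ require $O(h^2)$ thin trees. Assertion 3) requires fewer than $2h$ maximal flow computations. Each rounding stage requires $O(h^2)$ Eulerian orientations. If $D$ is a common denominator of the input, it suffices that $\eta<1/D$, so the number of stages is polynomial. Together with linear programming, this also finds the multiflow of Theorem 2a) in polynomial time once the covering of $H$ is given.

**5. Construction of networks with a gap.** *Proof of Theorem 4.* a) Join a new vertex $o$ to each nonisolated vertex $s$ of $H$ with capacity $\kappa\deg_H(s)$, and to each isolated vertex with capacity $\kappa$. Then add a *core* as follows.

If $H$ has a triangle, the core is one new vertex joined to the three vertices of the triangle with capacity $2\kappa+1$ each.

Otherwise $H$ has two disjoint edges or a path on four vertices as an induced subgraph. Indeed, a connected triangle-free graph with no such path is complete bipartite. Denote the four vertices by $s,t,p,q$, so that the edges among them are $st$, $pq$ and possibly $tq$. The core is a cycle of four new vertices with unit capacities. Join these vertices, in cyclic order, to $s,p,t,q$ by unit edges. In addition, join each of them to $s$ and to $t$ with capacity $\kappa$.

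The edges of capacity at least $\kappa$ form a connected spanning subgraph, so the network is $\kappa$-connected. Call an edge *outer* if it meets a nonisolated vertex of $H$. Every chain of a multiflow has at least two outer edges. All outer edges can be saturated by chains that have exactly two: send $\kappa$ through $o$ for each edge of $H$, and use half-integer weights in the core. Hence $v$ is half the total outer capacity, and $v\le(|U|+6)\kappa$.

An integer-valued multiflow of value $v$ would saturate the outer edges by chains that do not pass through a nonisolated vertex of $H$. In the first core this is impossible by parity. In the second, the chain from $p$ into the core must end at $q$, so it takes both cycle edges at some core vertex. The remaining edges at that vertex are outer and have odd total capacity, so they cannot be saturated. Thus $\nu<v$, and since $2v$ is an integer, $\nu\le v-\frac12$.

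b) Take $3q$ new vertices and join each of them to every vertex of $T$ with capacity $p$. This network is $3qp$-connected. Chains of two edges with weight $p/2$ saturate it, so $v=9q^2p/2$.

A chain of two edges uses only edges between one new vertex and one triangle. There are $3q^2$ such groups of edges, each of odd capacity $3p$. In an integer-valued multiflow, the capacity $W$ not used by chains of two edges is therefore at least $3q^2$. All other chains have at least four edges. Hence
$$\nu\le\frac{2v-W}{2}+\frac W4\le v-\frac{3q^2}{4}=\Bigl(1-\frac q{2\kappa}\Bigr)v .$$

*Proof of Theorem 5.* Membership in NP is clear. We encode 3-SAT by forbidden pairs, following [17]. Given $n$ clauses with three literals each, take vertices $a_0,\dots,a_n$. Join $a_{j-1}$ to $a_j$ by three sufficiently long internally disjoint paths, one for each literal of the $j$th clause. For every two occurrences of complementary literals, choose a previously unchosen edge on each of their paths, and call these two edges a *forbidden pair*. Add $2\lambda$ paths of two edges from $a_0$ to $a_n$, and make each of them a forbidden pair.

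In the resulting graph $B$ only $a_0$ and $a_n$ have odd degree. The formula is satisfiable if and only if some $a_0a_n$-chain contains no forbidden pair.

Form a network $G_0$ as follows. For each forbidden pair, subdivide its two edges and join the two subdividing vertices to a new vertex $z$ with capacity 2 each. Join every vertex $a$ of $B$ to one further vertex $o$ with capacity $2\deg_B(a)$. The edges at $o$ and at the vertices $z$ are called *heavy*. The other edges are *light* and have capacity 1.

Let the flow $g$ saturate the heavy edges, away from $o$ and from the vertices $z$, and vanish on the light edges. Let $g'$ send one unit from each $z$ to each of its two neighbors, then $\frac12$ along each light edge at these neighbors, and then on to $o$ along the heavy edges. All supplies of $g$ and $g'$ are even. Thus
$$x^1=\tfrac12(g+g'),\qquad x^2=\tfrac12(g-g')$$
have integer supplies, and at each vertex the sum of the two supplies is even. Moreover, $|x^1|+|x^2|=\max(|g|,|g'|)$ is within the capacities.

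Add the vertices of $H$, with $U=\{s_1t_1,s_2t_2\}$. Join each vertex with a positive supply of $x^i$ to $s_i$, and each vertex with a negative supply to $t_i$. The capacity of such an edge is the absolute value of the supply. The odd vertices are exactly $a_0$ and $a_n$. The flows $x^1$ and $x^2$ yield a multiflow saturating all edges at $T$, and it is optimal. It leaves at least $\frac12$ on each light edge, so the $2\lambda$ added paths have room for a flow of value $\lambda$.

Suppose that an $a_0a_n$-chain $P$ of $B$ contains no forbidden pair. Replace $g'$ by the equivalent flow that sends both units from each $z$ through a subdividing vertex not on $P$. This shows that deleting the subdivided chain $P$ does not decrease $v$. The remaining network is intrinsically even, and $\mathcal A$ is bipartite, so $\nu=v$ by (K2).

Conversely, let an integer-valued multiflow have value $v$. It saturates the edges at $T$, and none of its chains passes through a vertex of $T$. It therefore induces flows $\tilde x^1$ and $\tilde x^2$ in $G_0$ equivalent to $x^1$ and $x^2$. Their sum is equivalent to $g$, so all heavy edges are saturated. By parity, the unused light edges contain an $a_0a_n$-chain.

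Suppose this chain passed through both edges of a forbidden pair. Let $X$ consist of the corresponding vertex $z$ and its two neighbors in $G_0$. Then all edges of $G_0$ leaving $X$ would be unused, although $(\tilde x^1-\tilde x^2)[X]=g'[X]=2$. So the chain contains no forbidden pair, and the formula is satisfiable. Theorem 5 is proved.

Two questions remain open. First, Theorem 4b) shows that for even $h$ the constant in Theorem 1 cannot be smaller than $h/4$, and we do not know its true order between $h$ and $h^{5/2}$. Second, we do not know whether a bound like Theorem 2c) holds when only the cuts $\partial X$ with $X\subseteq V-T$ and odd capacity are required to be large. Theorem 5 concerns exact solvability and does not decide this.

## BIBLIOGRAPHY

1. A. V. Karzanov, *On multicommodity flow problems with integer-valued optimal solutions*, Soviet Math. Dokl. **31** (1985), no. 1.

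2. L. R. Ford, Jr., and D. R. Fulkerson, *Flows in networks*, Princeton Univ. Press, Princeton, N. J., 1962.

3. B. Rothschild and A. Whinston, Operations Res. **14** (1966), 1121–1129.

4. S. Even, A. Itai and A. Shamir, SIAM J. Comput. **5** (1976), 691–703.

5. A. V. Karzanov, Linear Algebra Appl. **114/115** (1989), 293–328.

6. H. Hirai, Math. Oper. Res. **39** (2014), 60–104.

7. P. Raghavan and C. D. Thompson, Combinatorica **7** (1987), 365–374.

8. A. Huck, Graphs Combin. **7** (1991), 323–351.

9. S. Rao and S. Zhou, SIAM J. Comput. **39** (2010), 1856–1887.

10. C. Thomassen, J. Combin. Theory Ser. B **102** (2012), 521–529.

11. OpenAI, *The strong thin tree conjecture*, preprint, September 2026, github.com/openai/math.

12. N. Anari and S. Oveis Gharan, Proc. 56th IEEE Sympos. Foundations of Computer Science, 2015, pp. 20–39.

13. M. Sakarovitch, Math. Programming **4** (1973), 1–20.

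14. J. Beck and J. Spencer, Math. Programming **30** (1984), 88–98.

15. E. Cohen, SIAM J. Comput. **24** (1995), 579–597.

16. OpenAI, *A polynomial-time construction of strong thin trees*, preprint, September 2026, github.com/openai/math.

17. H. N. Gabow, S. N. Maheshwari and L. J. Osterweil, IEEE Trans. Software Engrg. **SE-2** (1976), 227–231.
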